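\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}

\title{Offline Multistage Stable Matching:\\ an $O(\log\log T)$-Approximation, Tight under Unique Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matching market with strict preferences runs for $T$ stages. Between stages, men may leave and women may arrive. A stable matching is required at each stage, and the total number of divorces is to be minimized. Bampis, Escoffier and Youssef solved the case $T=2$ and raised the offline problem for more stages.

We give a polynomial time $O(\log\log T)$-approximation algorithm. We show that, assuming the Unique Games Conjecture, this ratio is optimal up to a constant factor, even if the only changes are arrivals of women. Unconditionally, the problem is polynomial for $T\le 3$ and NP-hard for $T\ge 4$.

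The proofs go through directed multicut with $k$ linearly ordered terminals (Linear $k$-Cut). We improve its approximation ratio from $O(\log k)$ to $O(\log\log k)$, and we prove, unconditionally, that its flow-cut gap is $\Theta(\log\log k)$.
\end{abstract}

\section{Introduction}

Many centralized admission systems compute a stable matching, in the sense of Gale and Shapley~\cite{GS62}. The market usually keeps changing after the first matching is announced: applicants withdraw and positions open. Restoring stability forces some participants to change partners, which is a significant operational issue in school choice~\cite{FKLS20}. A market may have many stable matchings, so the number of changes depends on the one selected in each round. This is a multistage optimization problem in the sense of~\cite{GTW14}.

Earlier work mostly deals with two rounds.
\begin{itemize}
\item Gajulapalli et al.~\cite{GLMV20}, Bredereck et al.~\cite{BCKLN20} and Boehmer et al.~\cite{BHN22} start from a first matching and look for a closest stable matching in the modified market.
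\item Faenza, Foussoul and He~\cite{FFH25} study which objectives over stable matchings reduce to a minimum cut. They apply this to a two-stage stochastic model that charges for the downgrading of students.
\item Bampis, Escoffier and Youssef~\cite{BEY22} define the $T$-stage problem studied here, in which men leave and women arrive. For $T=2$ they obtain an optimal solution, even online, from a dominance property. For $T=3$ they rule out a constant strict competitive ratio for deterministic online algorithms. They leave the offline problem open.
\end{itemize}

\noindent{\bf Our Contribution.}
We determine the approximability of the offline problem up to a constant factor, assuming the Unique Games Conjecture (UGC) for the lower bound. There is a deterministic $O(\log\log T)$-approximation algorithm (Theorem~\ref{th:approx}). Under the UGC, a ratio $c\log\log T$ is NP-hard to achieve, for an absolute constant $c>0$ and every large fixed $T$ (Theorem~\ref{th:hard}). Exact optimization becomes NP-hard at four stages (Theorem~\ref{th:few}).

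The algorithm starts with an exact reduction to Linear $k$-Cut, with one terminal per stage. This problem was introduced by Erbacher et al.~\cite{EJTT14}, and its approximability is studied in~\cite{CM17,BCKM20}. For $k=3$, B\'erczi et al.~\cite{BCKM20} obtain the ratio $\sqrt2$, which is tight under the UGC. For general $k$, the best ratio we are aware of is the $O(\log k)$ obtained by recursively halving the terminals, and we know of no earlier super-constant lower bound. We show that the flow-cut gap is $\Theta(\log\log k)$ and that, under the UGC, so is the best approximation ratio (Theorem~\ref{th:cut}).

Our rounding is a binary search that may stop early. Its charging argument is in the style of region growing~\cite{GVY96}. For the lower bound we first build an integrality gap. General theorems turn such gaps into hardness results for cut problems~\cite{EVW13,CM17}, but we cannot use them for stable matching. Every group of men that simulates an arc has to move at least once, and this additive cost can hide the gap. We therefore give a direct reduction. It combines Russo's formula with Friedgut's theorem, following Dinur and Safra~\cite{DS05} and Khot and Regev~\cite{KR08}.

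\medskip
\noindent{\bf Organization of the article.}
Section~\ref{sec:def} contains the definitions. The algorithm is in Section~\ref{sec:alg} and the lower bound in Section~\ref{sec:hard}. Section~\ref{sec:ext} treats university admission, small values of $T$, and Linear $k$-Cut.

\section{Definitions}\label{sec:def}

We write $[k]=\{1,\dots,k\}$.

\subsection{Stable matching}

A market consists of men, women, and a set of acceptable pairs. Each person strictly ranks his or her acceptable partners, and prefers any of them to being single. The lists are \emph{complete} if all man--woman pairs are acceptable.

\begin{definition}[Stable matching]
A matching is a set of disjoint acceptable pairs. An acceptable pair \emph{blocks} it if each of the two persons prefers the other to his or her outcome in the matching. A matching with no blocking pair is \emph{stable}.
\end{definition}

We use three classical facts. A stable matching exists~\cite{GS62}. All stable matchings of a market cover the same persons (the Rural Hospitals Theorem, see~\cite{GS85}). A stable matching of maximum weight can be found in polynomial time~\cite{ILG87,R92}.

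\subsection{Problem definition}

\begin{definition}[$T$-LA-SMP~\cite{BEY22}]
We are given sets of men $U_1\supseteq\dots\supseteq U_T$, sets of women $W_1\subseteq\dots\subseteq W_T$, and preferences that do not depend on the stage. Let $\Delta_t$ be the set of stable matchings of $(U_t,W_t)$. A solution is a sequence $(M_1,\dots,M_T)$ with $M_t\in\Delta_t$. The goal is to minimize the number of divorces $\sum_{t<T}|M_t\setminus M_{t+1}|$.
\end{definition}

The special case with a fixed set of men is $T$-A-SMP, and the one with a fixed set of women is $T$-L-SMP. Throughout, the whole instance is known in advance.

\begin{definition}[Linear $k$-Cut]
We are given a digraph with arc weights $c_{ab}\in[0,\infty]$ and terminals $s_1,\dots,s_k$. A \emph{labelling} is a map $\tau$ from the vertices to $[k]$ with $\tau(s_i)=i$. It \emph{cuts} the arc $(a,b)$ if $\tau(a)>\tau(b)$. The goal is to minimize the weight of the cut arcs. We assume that the optimum is finite.
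\end{definition}

Equivalently, one deletes arcs so that no path leads from $s_i$ to $s_j$ with $i>j$. Indeed, after such a deletion we can label each vertex by the largest $i$ such that $s_i$ reaches it, and by $1$ if there is none.

We use the following relaxation, where $F_v(t)$ stands for the indicator of $\tau(v)\le t$.
\begin{equation}\tag{LP}
\begin{aligned}
\min\ \sum_{(a,b)} c_{ab}z_{ab}\quad\text{subject to}\quad
&0=F_v(0)\le F_v(1)\le\dots\le F_v(k)=1&&\text{for all }v,\\
&F_{s_i}(i-1)=0,\quad F_{s_i}(i)=1&&\text{for all }i,\\
&z_{ab}\ge F_b(t)-F_a(t)&&\text{for all }(a,b),\ t.
\end{aligned}
\end{equation}
An arc of infinite weight is required to have $z_{ab}=0$, and contributes $0$ to the objective.

\section{An $O(\log\log T)$-approximation for $T$-LA-SMP}\label{sec:alg}

The algorithm rests on two properties, proved below.

\begin{property}[Reduction property]\label{p:red}
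From an instance of $T$-LA-SMP one can build, in polynomial time, an instance of Linear $T$-Cut with the same optimal value. Every labelling of finite cost yields, in polynomial time, a solution with that many divorces.
\end{property}

\begin{property}[Rounding property]\label{p:round}
Let $H=\lceil\log_2(k+1)\rceil$. A solution of (LP) of value $z^*$ can be rounded, in deterministic polynomial time, to a labelling of cost at most $8\ln(H+1)\,z^*$.
\end{property}

The algorithm {\it Approx-T-Stage} is as follows.
\begin{enumerate}
\item Build the Linear $T$-Cut instance and solve (LP).
\item Round the solution and output the corresponding matchings.
\end{enumerate}

\begin{theorem}\label{th:approx}
{\it Approx-T-Stage} is a polynomial time algorithm for $T$-LA-SMP with approximation ratio $8\ln(1+\lceil\log_2(T+1)\rceil)$. The lists may be incomplete and $T$ may be part of the input.
\end{theorem}
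\begin{proof}
By Property~\ref{p:red}, the value of (LP) is at most the optimal number of divorces, and the output has as many divorces as the cost of the labelling. Property~\ref{p:round} bounds this cost.
\end{proof}

\subsection{Preliminary properties}

As in~\cite{BEY22}, we may assume that the set of men is fixed. Instead of removing a man at stage $t$, we let a woman arrive who accepts only him and whom he ranks first. This preserves the solutions and their costs.

Write $M\le M'$ if every man is at least as well off in $M'$ as in $M$. Let $M\vee M'$ give each man the better of his two outcomes, and $M\wedge M'$ the worse. The next lemma is the classical lattice argument applied across two stages. Its first half is the construction behind the dominance property of~\cite{BEY22}; see also~\cite{GLMV20}.

\begin{lemma}\label{l:lattice}
If $s\le t$, $M\in\Delta_s$ and $M'\in\Delta_t$, then $M\vee M'\in\Delta_t$ and $M\wedge M'\in\Delta_s$.
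\end{lemma}
\begin{proof}
Let $Q$ be the set of men who strictly prefer $M$. Let $u\in Q$ and $w=M(u)$. As $M'$ is stable, $w$ has a partner $u'$ in $M'$ whom she prefers to $u$. As $M$ is stable, $u'\in Q$. Hence $M(Q)\subseteq M'(Q)$. By counting, $M$ and $M'$ match $Q$ to the same set of women, and these women prefer $M'$.

Thus $M\vee M'$ is the matching obtained from $M'$ by using $M$ on $Q$, and $M\wedge M'$ is obtained from $M$ by using $M'$ on $Q$. Every woman of $W_s\setminus M(Q)$ weakly prefers $M$, since otherwise she and her partner in $M'$ would block $M$. So $M\wedge M'$ gives each woman of $W_s$ the better of her two outcomes.

Suppose that $(u,w)$ blocks $M\vee M'$ at stage $t$. Then $u$ prefers $w$ to both of his outcomes. The pair blocks $M$ if $w\in M(Q)$, and $M'$ otherwise. Suppose that $(u,w)$ blocks $M\wedge M'$ at stage $s$. Then $w$ prefers $u$ to both of her outcomes, so the pair blocks the matching that gives $u$ his worse outcome. Both cases are impossible.
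\end{proof}

Let $Z$ be the least element of $\Delta_T$, that is, the women-optimal matching of the last stage. Call a solution \emph{increasing} if $M_1\le\dots\le M_T=Z$.

\begin{lemma}\label{l:incr}
Some optimal solution is increasing.
\end{lemma}
\begin{proof}
Given a solution, let $N_t=(M_1\vee\dots\vee M_t)\wedge Z$. By Lemma~\ref{l:lattice} this is an increasing solution. Suppose that $u$ divorces between $N_t$ and $N_{t+1}$. Then he is strictly better off in $M_{t+1}$ than in $M_t$. He is matched in $N_t$, hence in $M_t$ by the Rural Hospitals Theorem. So he also divorces between $M_t$ and $M_{t+1}$.
\end{proof}

\subsection{Proof of the reduction property}

Let $\Delta'_t=\{M\in\Delta_t: M\le Z\}$, which is nonempty by Lemma~\ref{l:lattice}, and let $\Delta'=\bigcup_t\Delta'_t$. For a matching $M$, let $S(M)$ be the set of acceptable pairs $(u,w)$ such that $u$ has a partner in $M$ at least as good as $w$. The set $S(M)$ determines $M$, and $S$ turns $\vee$ and $\wedge$ into union and intersection.

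Put $P=S(Z)$. For $p,q\in P$:
\begin{itemize}
\item $r(p)$ is the first $t$ such that $p\in S(M)$ for some $M\in\Delta'_t$;
\item $d(p)$ is the first $t$ such that $p\in S(M)$ for all $M\in\Delta'_t$;
\item $q\preceq p$ means that $p\in S(M)$ implies $q\in S(M)$, for all $M\in\Delta'$.
\end{itemize}
Both times exist because $\Delta'_T=\{Z\}$. To compute these data, it suffices to decide whether a stable matching can avoid one given set of pairs, possibly while giving one man a partner from another given set. This is a maximum weight stable matching problem.

\begin{lemma}\label{l:bij}
The equations $S(M_t)=\{p:\tau(p)\le t\}$ define a bijection between increasing solutions and maps $\tau:P\to[T]$ such that $r(p)\le\tau(p)\le d(p)$ for all $p$, and $\tau(q)\le\tau(p)$ whenever $q\preceq p$.
\end{lemma}
\begin{proof}
An increasing solution gives such a map by definition. Conversely, let $\tau$ be such a map and let $S_t=\{p:\tau(p)\le t\}$. The least element $B_t$ of $\Delta'_t$ satisfies $S(B_t)\subseteq\{p:d(p)\le t\}\subseteq S_t$.

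For $p\in S_t$, let $M^p$ be the meet of all $M\in\Delta'$ with $p\in S(M)$. By Lemma~\ref{l:lattice}, $M^p\in\Delta'_{r(p)}$, where $r(p)\le t$. Moreover $p\in S(M^p)=\{q:q\preceq p\}\subseteq S_t$. The join $M_t$ of $B_t$ and all these $M^p$ therefore lies in $\Delta'_t$ and satisfies $S(M_t)=S_t$.
\end{proof}

For $p=(u,w)\in P\setminus Z$, let $p^+=(u,w^+)$, where $w^+$ is just above $w$ in the list of $u$. The pair $p$ belongs to $M_t$ exactly when $\tau(p)\le t<\tau(p^+)$. So it causes one divorce if $\tau(p^+)>\tau(p)$, and none otherwise. Pairs of $Z$ cause none.

We take the digraph on $P\cup\{s_1,\dots,s_T\}$ with the arcs $(p^+,p)$ of weight $1$, and with arcs of infinite weight $(s_{r(p)},p)$, $(p,s_{d(p)})$, and $(q,p)$ for $q\preceq p$. Property~\ref{p:red} follows from Lemmas~\ref{l:incr} and~\ref{l:bij}.

\subsection{Proof of the rounding property}

The rounding is recursive. A call receives a nonempty set $X$ of vertices and an interval $[i,j]$ of labels such that
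\begin{equation}\label{e:inv}
F_v(i-1)<1/2<F_v(j)\qquad\text{for all }v\in X.
\end{equation}
The first call receives all the vertices and $[1,k]$. Let $t=\lfloor(i+j)/2\rfloor$. The call chooses thresholds $\alpha,\beta\in(0,1/2)$ and treats each $v\in X$ as follows.
\begin{itemize}
\item If $F_v(t)\le\alpha$, then $v$ goes \emph{right}, to a call with interval $[t+1,j]$.
\item If $1-F_v(t-1)\le\beta$, then $v$ goes \emph{left}, to a call with interval $[i,t-1]$.
\item Otherwise $v$ receives the label $t$.
\end{itemize}
The first two cases exclude each other and preserve~\eqref{e:inv}. In particular no vertex is sent to an empty interval, and the recursion has at most $H$ levels. A vertex labelled $t$ has $F_v(t)>0$ and $F_v(t-1)<1$, so each terminal receives its own label.

Consider an arc $(a,b)$ with both ends in $X$. It is \emph{retired} by the call unless both ends go right or both go left. Each arc is retired exactly once, and whether it is cut is decided at that moment. If it is cut, then either $a$ goes right and $b$ does not, or $b$ goes left and $a$ does not. Neither can happen when $z_{ab}=0$.

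Set $\lambda=2\ln(H+1)$. For the analysis, draw $\alpha$ and $\beta$ independently with distribution function
\[
G(x)=\frac{e^{\lambda x}-1}{H}\quad(0\le x\le 1/2),\qquad G(x)=1\quad(x\ge1/2).
\]

\begin{lemma}\label{l:hazard}
In each call, $\Pr[(a,b)\text{ is cut}]\le 2\lambda z_{ab}\big(\Pr[(a,b)\text{ is retired}]+1/H\big)$.
\end{lemma}
\begin{proof}
The event that $a$ goes right and $b$ does not is $F_a(t)\le\alpha<F_b(t)$. Since $G'=\lambda(G+1/H)$ on $(0,1/2)$, its probability is at most $\lambda z_{ab}\big(G(F_b(t))+1/H\big)$.

If this event is possible at all, then $F_a(t)<1/2$, so $a$ never goes left. The arc is then retired whenever $b$ does not go right, which has probability $G(F_b(t))$. This gives half of the bound. The other event is $1-F_b(t-1)\le\beta<1-F_a(t-1)$, and is handled symmetrically.
\end{proof}

Call $c_{ab}z_{ab}$ the \emph{volume} of an arc. By Lemma~\ref{l:hazard} and averaging, some choice of $\alpha,\beta$ satisfies
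\[
\text{weight cut}\ \le\ 2\lambda\Big(\text{volume retired}+\frac1H\,\text{volume inside }X\Big).
\]
There are $O(|X|^2)$ possible partitions. The algorithm takes one that minimizes the ratio of the weight cut to the quantity in parentheses, or any one if the volume inside $X$ is zero. Each arc is retired once and lies inside $X$ in at most $H$ calls. The total cost is thus at most $4\lambda z^*$, which proves Property~\ref{p:round}.

\section{A matching lower bound under the UGC}\label{sec:hard}

A \emph{unique game} is a loopless multigraph with a permutation $\pi$ of $[R]$ on each oriented edge $(y,y')$, the opposite orientation carrying $\pi^{-1}$. An assignment $\phi$ of values in $[R]$ to the vertices satisfies the edge if $\pi(\phi(y))=\phi(y')$. The value of the game is the largest fraction of edges that can be satisfied. The UGC~\cite{K02} states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.

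We go through an intermediate problem.

\begin{definition}[Chain Labelling]
We are given a sequence of disjoint \emph{chains}, each a nonempty list of elements. Each element $e$ has a \emph{window} $[r(e),d(e)]\subseteq[k]$. We are also given \emph{precedences} $(e,e')$, where the chain of $e$ comes strictly before the chain of $e'$ in the sequence.

A map $\tau$ from elements to $[k]$ is feasible if it respects the windows, is nondecreasing along each chain, and satisfies $\tau(e)\le\tau(e')$ for all precedences. Its cost is the sum, over the chains, of the number of distinct labels on the chain. We only consider instances that have a feasible map.
\end{definition}

\begin{property}[Realization property]\label{p:real}
Consider a Chain Labelling instance with $k$ labels, $n$ elements and optimum $\opt$. Let $g$ be one plus the largest length of a chain. One can build in polynomial time an instance of $(k+1)$-A-SMP with optimum $g\cdot\opt+n$, and an instance of $(k+1)$-L-SMP with optimum $g\cdot\opt+3n$. Both have complete lists.
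\end{property}

\begin{property}[Gap property]\label{p:gap}
Assume the UGC. For every sufficiently large integer $h$ there is $k=2^{2^{O(h)}}$ for which the following is NP-hard: given a Chain Labelling instance with $k$ labels and an integer $Q$, distinguish $\opt\le(3h+6)Q$ from $\opt\ge(h^2/16-1)Q$.
\end{property}

\begin{theorem}\label{th:hard}
Assume the UGC. There is $c>0$ such that, for every sufficiently large fixed $T$, it is NP-hard to approximate $T$-A-SMP or $T$-L-SMP within $c\log\log T$, even with complete lists.
\end{theorem}
\begin{proof}
Choose $h=\Omega(\log\log T)$ with $k+1\le T$, and repeat the last stage to reach $T$ stages. Each chain costs at least $1$, so $n\le g\cdot\opt$. The optimal number of divorces thus lies between $g\cdot\opt$ and $4g\cdot\opt$, and Property~\ref{p:gap} gives a gap $\Omega(h)$.
\end{proof}

\subsection{Proof of the realization property}

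Encoding precedences by potential blocking pairs goes back to Irving and Leather~\cite{IL86}. Here we also have to control the timing and the number of divorces. We number the stages $0,\dots,k$ and first use incomplete lists.

\medskip\noindent{\bf Gadgets.}
For a chain of length $\ell<g$, create men $u_j$ and women $w_j$, with $j\in\mathbb Z_g$. For $0\le i\le\ell$, the pairs $(u_j,w_{j+i})$ are acceptable and have \emph{offset} $i$. They form a perfect matching called \emph{state} $i$. Men prefer larger offsets and women prefer smaller ones, so no pair of the gadget blocks a state.

Conversely, a perfect matching of the gadget that is not blocked by one of its pairs is a state. Indeed, let $(u_j,w_{j+i})$ be a matched pair of largest offset, and suppose $i>0$. The woman $w_{j+i}$ prefers $u_{j+1}$, with whom she has offset $i-1$. Hence $u_{j+1}$ is matched with offset $i$. By induction, so are all the men.

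Let $e$ be the $i$-th element of the chain. We say that $e$ is \emph{done} if the state is at least $i$. Put $u(e)=u_i$ and $w(e)=w_i$. All further entries in the lists of these two persons are inserted between their partners of offsets $i-1$ and $i$. Thus $u(e)$ prefers such an entry to his partner exactly when $e$ is not done, and $w(e)$ does so exactly when $e$ is done.

\medskip\noindent{\bf Constraints.}
\begin{itemize}
\item For each precedence $(e,e')$, the pair $(u(e),w(e'))$ is acceptable.
\item For each $e$, a woman who accepts only $u(e)$ arrives at stage $d(e)$.
\item For each $e$, there is a man $x_e$ with list $v_e,\ w(e),\ v'_e$. The women $v_e$ and $v'_e$ accept only him. The woman $v'_e$ is always present, and $v_e$ arrives at stage $r(e)$.
\end{itemize}
Call a matching \emph{canonical} if each gadget is in a state, and each $x_e$ is matched to $v_e$ if she is present and to $v'_e$ otherwise. By construction, a canonical matching is stable at stage $t$ if and only if:
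\begin{itemize}
\item for each precedence $(e,e')$, if $e'$ is done then $e$ is done;
\item all elements with $d(e)\le t$ are done, and no element with $r(e)>t$ is done.
\end{itemize}

Since a feasible map exists, some canonical matching is stable at each stage. By the Rural Hospitals Theorem, every stable matching covers the same persons as this one. So it gives each $x_e$ his canonical partner, and matches the gadget men perfectly to the gadget women. A man accepts gadget women only from his own chain or from later ones. By backward induction on the chains, each gadget is matched internally. Hence every stable matching is canonical.

Increasing solutions now correspond to feasible maps, where $\tau(e)$ is the first stage at which $e$ is done. Each distinct label on a chain costs $g$ divorces, and each $x_e$ divorces once. By Lemma~\ref{l:incr} the optimum is $g\cdot\opt+n$.

To use departures instead, let each of the $2n$ arriving women be present from the start. Give her a new man who accepts only her, whom she ranks first, and who leaves at her former arrival stage. This adds $2n$ divorces to every solution.

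\medskip\noindent{\bf Complete lists.}
Append the missing persons at the end of each list. In the original market every stable matching covers all men, so it remains stable. Conversely, take a stable matching of the completed market and delete its newly acceptable pairs. The result is stable in the original market. It therefore covers all men, and nothing was deleted. The sets of stable matchings are unchanged, which proves Property~\ref{p:real}.

\subsection{An integrality gap}\label{sec:gap}

Fix $h$, and let $L=2^h$ and $b=4L^2(h+1)$. The labels are the words of length at most $3L$ over the alphabet $[b]$. They are ordered lexicographically, each word preceding its extensions. Their number is $k\le b^{3L+1}=2^{2^{O(h)}}$, and we identify them with $[k]$. We write $\omega|_j$ for the prefix of length $j$ of a word $\omega$.

A \emph{node} is a triple $v=(\omega,a,m)$ with $\omega\in[b]^{3L}$, $a\in[2L]$ and $m\in\{1,2,4,\dots,L\}$. Let $I(a,m)=\{a,\dots,a+m-1\}$, and let $\mu_v$ be the uniform distribution on $\Omega_v=\{\omega|_j:j\in I(a,m)\}$. Let $r_v=\min\Omega_v$ and $d_v=\max\Omega_v$.

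Write $u\preceq v$ if $\mu_u$ and $\mu_v$ can be coupled so that the first label is always at most the second. This implies $r_u\le r_v$ and $d_u\le d_v$. The \emph{line} $(\omega,m)$ is the sequence $(\omega,1,m)\preceq\dots\preceq(\omega,2L,m)$.

A map $f$ from nodes to labels is \emph{admissible} if $r_v\le f(v)\le d_v$ for all $v$, and $f(u)\le f(v)$ whenever $u\preceq v$. Let $N_f(\omega,m)$ be its number of distinct values on the line $(\omega,m)$. With $\omega$ uniform, set
\[
\mathrm{cost}(f)=\E_\omega\sum_m\frac mL\,N_f(\omega,m).
\]
Note that $\sum_m m/L<2$.

Each line on its own has a cheap random labelling. Draw a uniform residue modulo $m$, and give $(\omega,a,m)$ the label $\omega|_j$, where $j$ is the member of $I(a,m)$ with this residue. This \emph{periodic labelling} is nondecreasing, has marginals $\mu_v$, and uses at most $2L/m+1\le 3L/m$ labels. These labellings have total cost at most $3(h+1)$. Admissible maps are much more expensive.

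\begin{lemma}\label{l:gap}
Every admissible map $f$ has $\mathrm{cost}(f)\ge h^2/16$.
\end{lemma}

The proof views $f$ as a rule that reads $\omega$ and stops somewhere in $I(a,m)$. The large alphabet prevents the rule from looking ahead. It follows that nodes of smaller width must stop relatively later in their interval, by a margin that grows when their line uses few labels. These margins have a bounded sum.

\begin{proof}
{\bf Generic words.} Let $L\le\ell<2L$ and let $\xi$ be a word of length $\ell$. Let $\kappa(\xi,a,m)$ be the least letter $\kappa$, if there is one, such that $f(\omega',a,m)>\xi$ for some $\omega'$ extending $\xi\kappa$. Call $\omega$ \emph{generic} if $\omega_{\ell+1}\ne\kappa(\omega|_\ell,a,m)$ for all $\ell,a,m$. There are $2L^2(h+1)$ conditions, each failing with probability at most $1/b$. So at least half of the words are generic.

Fix a generic $\omega$ and write $N_m=N_f(\omega,m)$. It suffices to show that $\sum_m mN_m/L\ge h^2/8$. Define
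\[
\sigma(a,m)=\min\{j: f(\omega,a,m)\le\omega|_j\}\ \in I(a,m).
\]
We claim that for $L\le\ell<2L$,
\begin{equation}\label{e:online}
\text{if }\sigma(a,m)>\ell\text{ and }\ \frac{|I(a',m')\cap[j]|}{m'}\le\frac{|I(a,m)\cap[j]|}{m}\ \text{ for all }j\le\ell,\ \text{ then }\sigma(a',m')>\ell.
\end{equation}
Let $\xi=\omega|_\ell$. Since $f(\omega,a,m)>\xi$ and $\omega$ is generic, some $\omega'$ extending $\xi$ has $\omega'_{\ell+1}<\omega_{\ell+1}$ and $f(\omega',a,m)>\xi$. By the hypothesis, we can couple uniform elements $j\in I(a,m)$ and $j'\in I(a',m')$ so that $\min(j,\ell+1)\le\min(j',\ell+1)$. If $j\le\ell$, then $\omega'|_j$ is a prefix of $\omega|_{j'}$. Otherwise $j,j'>\ell$, and $\omega'|_j<\omega|_{j'}$ because of letter $\ell+1$. Hence $(\omega',a,m)\preceq(\omega,a',m')$, and so $f(\omega,a',m')>\xi$. This proves~\eqref{e:online}.

\medskip\noindent{\bf Comparing two widths.} For $L\le\ell<2L$, put
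\[
A_m(\ell)=\min\{a:\sigma(a,m)>\ell\},\qquad Y_m(\ell)=\frac{\ell+1-A_m(\ell)}{m}.
\]
The function $A_m$ is nondecreasing, and $\ell+1-m<A_m(\ell)\le\ell+1$. Thus $0\le Y_m<1$ and $Y_1=0$.

Let $m\le L/2$, $a=A_{2m}(\ell)$, $\nu=\ell+1-a$ and $a'=\ell+1-\lfloor\nu/2\rfloor$. For $0\le i\le\ell$,
\[
|I(a',m)\cap[\ell-i]|=\max(0,\lfloor\nu/2\rfloor-i)\le\tfrac12\max(0,\nu-i)=\tfrac12|I(a,2m)\cap[\ell-i]|.
\]
By~\eqref{e:online}, $A_m(\ell)\le a'$. So $Y_m(\ell)\ge\lfloor\nu/2\rfloor/m\ge Y_{2m}(\ell)-1/(2m)$, that is,
\[
D_m(\ell):=Y_m(\ell)-Y_{2m}(\ell)+\frac1m\ \ge\ \frac1{2m}.
\]

Split $\{L,\dots,2L-1\}$ into maximal runs on which $A_m$ is constant. If a run starts at $\ell>L$, then $\sigma(A_m(\ell-1),m)=\ell$. Also $\sigma(2L,m)\ge2L$. Distinct values of $\sigma$ come from distinct labels, so there are at most $N_m$ runs.

At each step inside a run, $Y_m$ increases by $1/m$ and $Y_{2m}$ increases by at most $1/(2m)$. Hence $D_m$ increases by at least $1/(2m)$, and its sum over a run of length $\rho$ is at least $\rho^2/(4m)$. The lengths add up to $L$, so the Cauchy--Schwarz inequality gives
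\[
\frac1L\sum_{\ell=L}^{2L-1}D_m(\ell)\ \ge\ \frac{L}{4mN_m}.
\]

\medskip\noindent{\bf Summing over the widths.} For each $\ell$ we have $\sum_{m\le L/2}D_m(\ell)\le Y_1(\ell)-Y_L(\ell)+2\le2$. Therefore $\sum_{m\le L/2}L/(mN_m)\le8$. This sum has $h$ terms, so a second application of Cauchy--Schwarz gives $\sum_m mN_m/L\ge h^2/8$.
\end{proof}

\subsection{Proof of the gap property}

Under a product measure $\mu^R$, the \emph{distance} between two functions is the probability that they differ. The \emph{total influence} of a function is the sum, over $i\in[R]$, of the probability that resampling coordinate $i$ changes its value. We use Friedgut's theorem for finite product spaces.

\begin{theorem}[\cite{F98}, see {\cite[Chapter 10]{OD14}}]\label{th:fried}
For all $\gamma,K,\delta>0$ there is $J$, independent of $R$, with the following property. If all atoms of $\mu$ have mass at least $\delta$, then every Boolean function of total influence at most $K$ under $\mu^R$ is within distance $\gamma$ of a Boolean function of at most $J$ coordinates.
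\end{theorem}

Keep $h,L,k$ from Section~\ref{sec:gap} and set
\[
\gamma=\frac1{72L^2k},\qquad \Lambda=\lceil2/\gamma^2\rceil,\qquad K=8L/\gamma,\qquad\delta=\frac1{2L}.
\]
Let $J$ be given by Theorem~\ref{th:fried}. Choose $\eta>0$ with $4J^2\eta\le\gamma$ and $2^{\Lambda+1}\eta\le1/(4L)$. Consider a unique game with the corresponding $R$, and without isolated vertices. All these parameters depend only on $h$.

\subsubsection{Construction}

A \emph{tree} of depth $0$ rooted at a vertex $y$ of the game is $y$ itself. A tree of depth $j\ge1$ rooted at $y$ consists of two edges $(y,y')$ and $(y,y'')$, and of two trees of depth $j-1$ rooted at $y'$ and $y''$.

In a \emph{random} tree, the root is drawn proportionally to its degree, and each edge is drawn independently and uniformly among the edges at its origin. Every edge of the tree is then a uniform edge of the game. Each of the two subtrees is a random tree of depth $j-1$.

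For a vector $x$ indexed by $[R]$, define $x^\pi$ by $x^\pi_{\pi(i)}=x_i$. For every tree $\Theta$ of depth at most $\Lambda$, every node $v$ and every $x\in\Omega_v^R$, introduce an auxiliary variable $f_\Theta(v,x)$ with window $[r_v,d_v]$. We require
\begin{align}
f_\Theta(u,x)&\le f_\Theta(v,x')&&\text{if }u\preceq v\text{ and }x\le x'\text{ coordinatewise},\label{e:mono}\\
f_{\Theta'}(v,x^\pi)&\le f_\Theta(v,x)&&\text{for both subtrees }\Theta'\text{ of }\Theta,\label{e:tree}
\end{align}
where $\pi$ is the permutation on the edge leading to $\Theta'$.

The chains come from the following experiment, which is run for each width $m$.
\begin{enumerate}
\item Independently draw a uniform $j\in[\Lambda]$, a uniform real $\epsilon\in[0,1/(4L)]$ and a uniform word $\omega$. Draw a random tree $\Theta$ of depth $j$. Let $v_a=(\omega,a,m)$.
\item Independently for each $i\in[R]$, draw a labelling $(x^1_i,\dots,x^{2L}_i)$ of the line $(\omega,m)$. With probability $1-\epsilon$ it is a random periodic labelling. Otherwise it is $(d_{v_1},\dots,d_{v_{2L}})$.
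\end{enumerate}
Given $\epsilon$ and $\omega$, the vector $x^a$ has law $\mu_{v_a,\epsilon}^R$, where $\mu_{v,\epsilon}$ is the mixture of $\mu_v$, with weight $1-\epsilon$, and of the point mass at $d_v$.

For each possible outcome $(\Theta,\omega,x^1,\dots,x^{2L})$, create a chain $e_1,\dots,e_{2L}$. Its \emph{weight} is $m/L$ times the probability of the outcome. The element $e_a$ has window $[r_{v_a},d_{v_a}]$. With $\Theta'$ the first subtree of $\Theta$, we require
\begin{equation}\label{e:sand}
f_{\Theta'}\big(v_a,(x^a)^\pi\big)\ \le\ \tau(e_a)\ \le\ f_\Theta(v_a,x^a).
\end{equation}
The total weight is less than $2$. The weights are rational, and the construction takes polynomial time.

We now eliminate the auxiliary variables. Make $(e,e')$ a precedence if a sequence of inequalities \eqref{e:mono}--\eqref{e:sand} leads from $e$ to $e'$ through one or more auxiliary variables and no other element. The tree of $e'$ is then strictly deeper than that of $e$. So ordering the chains by depth gives a weighted Chain Labelling instance.

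Every feasible $\tau$ extends to a solution of \eqref{e:mono}--\eqref{e:sand}. It suffices to set $f_\Theta(v,x)$ to the maximum of $r_v$ and of the labels of the elements leading to this variable. This works because every inequality goes from a node $u$ to a node $v\succeq u$, for which $r_u\le r_v$ and $d_u\le d_v$.

\subsubsection{Analysis}

\begin{lemma}\label{l:yes}
The instance is feasible. If the game has value at least $1-\eta$, its weighted optimum is at most $3h+5$.
\end{lemma}
\begin{proof}
Let $\phi$ be an optimal assignment. For a tree $y$ of depth $0$, put $f_y(v,x)=x_{\phi(y)}$. For a deeper tree, let $f_\Theta(v,x)$ be the maximum of the two left-hand sides of~\eqref{e:tree}. Put $\tau(e_a)=f_\Theta(v_a,x^a)$. All the constraints hold, and $\tau$ is nondecreasing along chains by~\eqref{e:mono}.

If $\phi$ satisfies all the edges of a tree $\Theta$ with root $y$, then $f_\Theta(v,x)=x_{\phi(y)}$. The chain then receives a periodic labelling, unless coordinate $\phi(y)$ took the second option in step~2. The two exceptions have total probability at most $2^{\Lambda+1}\eta+1/(4L)\le1/(2L)$. A chain has at most $2L$ labels and the total weight is below $2$. So the cost is at most $3(h+1)+2$.
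\end{proof}

\begin{lemma}\label{l:no}
If the game has value at most $\eta$, every feasible $\tau$ has weighted cost at least $h^2/16-1$.
\end{lemma}
\begin{proof}
Extend $\tau$ to the auxiliary variables. We show that the functions $f_\Theta(v,\cdot)$ are nearly constant, and then apply Lemma~\ref{l:gap}. Fix a node $v$ and a label $t$, and let $\psi_\Theta(x)$ be the indicator of $f_\Theta(v,x)>t$. This function is monotone by~\eqref{e:mono}.

Draw $j,\Theta,\epsilon$ as in step~1. Distances and influences are taken under $\mu_{v,\epsilon}^R$; the atoms of $\mu_{v,\epsilon}$ have mass at least $\delta$. Let $\Theta',\Theta''$ be the subtrees of $\Theta$, with permutations $\pi',\pi''$. Put $\psi'(x)=\psi_{\Theta'}(x^{\pi'})$ and $\psi''(x)=\psi_{\Theta''}(x^{\pi''})$.

\medskip\noindent{\bf The subtrees nearly agree.}
By~\eqref{e:tree}, $\psi'\le\psi_\Theta$. For a given $j$, their expected distance is therefore the mean of $\psi$ over random trees of depth $j$ minus its mean over random trees of depth $j-1$. These differences telescope, so
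\begin{equation}\label{e:close}
\E\,\mathrm{dist}(\psi',\psi_\Theta)\le1/\Lambda.
\end{equation}
The same holds for $\psi''$. By Markov's inequality, $\Pr[\mathrm{dist}(\psi',\psi'')>\gamma]\le2/(\Lambda\gamma)\le\gamma$.

\medskip\noindent{\bf They depend on few coordinates.}
Let $\psi$ be a monotone Boolean function, and let $x^{(i)}$ be $x$ with coordinate $i$ raised to $d_v$. Differentiating the product measure gives
\[
\frac{d}{d\epsilon}\E_x\psi(x)=\frac1{1-\epsilon}\sum_i\Pr_x[\psi(x)\ne\psi(x^{(i)})].
\]
By the triangle inequality, this is at least half of the total influence. So the total influence has mean at most $8L$ over $\epsilon$, and it exceeds $K$ with probability at most $\gamma$.

For each tree and each $\epsilon$, fix a set of at most $J$ coordinates given by Theorem~\ref{th:fried}, or the empty set if the influence exceeds $K$. Let $\mathcal J'$ and $\mathcal J''$ be the preimages under $\pi'$ and $\pi''$ of the sets of $\Theta'$ and $\Theta''$.

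\medskip\noindent{\bf These coordinates are rarely shared.}
Fix $j$ and $\epsilon$. For each vertex $y$, draw a tree of depth $j-1$ rooted at $y$, and let $\phi_1(y)$ be a uniform element of its set (arbitrary if the set is empty). Independently, draw an edge $(y,y'')$ and a tree of depth $j-1$ rooted at $y''$. Let $\phi_2(y)$ be the preimage, along this edge, of an element drawn in the same way from the set of that tree.

For a uniform oriented edge $(y,y')$, we have $\pi(\phi_2(y))=\phi_1(y')$ with probability at least $\Pr[\mathcal J'\cap\mathcal J''\ne\emptyset]/J^2$. If each vertex uses $\phi_1$ or $\phi_2$ at random, the expected fraction of satisfied edges is at least a quarter of this. Hence $\Pr[\mathcal J'\cap\mathcal J''\ne\emptyset]\le4J^2\eta\le\gamma$.

\medskip\noindent{\bf They are nearly constant.}
With probability at least $1-4\gamma$, the functions $\psi'$ and $\psi''$ are within $\gamma$ of each other, and within $\gamma$ of Boolean functions $\chi'$ and $\chi''$ of disjoint sets of coordinates. Since $\chi'$ and $\chi''$ are independent,
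\[
\min(\Pr[\chi'=0],\Pr[\chi'=1])\le\mathrm{dist}(\chi',\chi'')\le3\gamma.
\]
So $\psi'$ is then within $4\gamma$ of a constant. Overall, the expected distance from $\psi'$ to the nearest constant is at most $8\gamma$.

\medskip\noindent{\bf Extracting an admissible map.}
Given $\Theta$ and $\epsilon$, let $\bar f(v)$ be the least $t$ such that $f_{\Theta'}(v,x)\le t$ with probability at least $1/2$, for $x$ drawn from $\mu_{v,\epsilon}^R$. If $u\preceq v$, then $\mu_{u,\epsilon}^R$ and $\mu_{v,\epsilon}^R$ have a coordinatewise ordered coupling. By~\eqref{e:mono}, $\bar f$ is admissible.

For each $v$ and $t$, the indicator of $\bar f(v)>t$ is a constant nearest to $\psi'$. Fix a line and run the rest of the experiment. Summing over $t$, and using \eqref{e:sand} and \eqref{e:close}, we get
\[
\Pr[\tau(e_a)\ne\bar f(v_a)]\le k(8\gamma+1/\Lambda)\le9k\gamma.
\]
So the whole chain agrees with $\bar f$ except with probability $18Lk\gamma$. As $\bar f$ is independent of $\omega$, the weighted cost of $\tau$ is at least
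\[
\E\,\mathrm{cost}(\bar f)-2\cdot2L\cdot18Lk\gamma\ \ge\ h^2/16-1.\qedhere
\]
\end{proof}

It remains to remove the weights. Let $Q$ be $2L$ times the number of chains, and replace each chain of weight $\theta$ by $\lceil Q\theta\rceil$ copies with the same constraints. Rounding up adds at most $Q$ to the cost, so Lemma~\ref{l:yes} gives $\opt\le(3h+6)Q$ in the first case. In the second case, keeping the cheapest copy of each chain and applying Lemma~\ref{l:no} gives $\opt\ge(h^2/16-1)Q$. This proves Property~\ref{p:gap}.

\section{Extensions}\label{sec:ext}

\subsection{University-admission case}

Let the men be students, who may leave, and the women be universities, whose capacities may increase. Each university strictly ranks the students. A divorce is now the disappearance of a student--university pair. Theorem~\ref{th:approx} still holds.

Replace each university by its seats, listed consecutively by every student, and let each seat arrive when it opens. At each stage, stable assignments correspond to stable matchings of this market. A move between two seats of the same university must not be charged, which affects two points.
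\begin{itemize}
\item Lemma~\ref{l:incr} remains valid. If a student changes university between $N_t$ and $N_{t+1}$, then his university in $M_{t+1}$ is strictly better than in $M_t$.
\item The arcs of weight $1$ change. Let $p_{u,w}$ be the pair formed by $u$ and the seat of university $w$ that he ranks last. For each acceptable $w$ that is worse than his university in $Z$, we use the single arc $(p_{u,w^+},p_{u,w})$. It is cut exactly when $u$ is assigned to $w$ at some stage and later leaves it.
\end{itemize}

\subsection{Few stages}

\begin{theorem}\label{th:few}
$T$-LA-SMP is polynomial for $T\le3$. For every $T\ge4$, $T$-A-SMP and $T$-L-SMP are NP-hard, even with complete lists.
\end{theorem}
\begin{proof}
As observed in~\cite{BEY22}, the first matching may be taken as good as possible for the men. Indeed, joining every matching of an increasing solution with the greatest element of $\Delta'_1$ creates no divorce. So we may set $\tau(p)=1$ whenever $r(p)=1$. For $T=3$, the other pairs take labels in $\{2,3\}$, and the cost of the arcs meeting a vertex labelled $1$ is fixed. What remains is a minimum cut between $s_3$ and $s_2$. Smaller $T$ reduces to $T=3$ by repeating a stage.

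For the hardness, we reduce from Vertex Cover on graphs given with a proper $3$-colouring. This problem is NP-hard, since subdividing each edge twice gives such a graph and raises the optimum by the number of edges.

For a vertex $y$ of colour $i$, create a chain $(e_y,e'_y)$ with windows $[1,i]$ and $[i,3]$. Order the chains by decreasing colour. For each edge $yy'$ where $y$ has the larger colour, add the precedence $(e_y,e'_{y'})$.

A chain with a single label must use its colour, so the chains with two labels form a vertex cover. Conversely, given a cover, label its chains $(1,3)$ and the other chains by their colour. This is feasible. Thus $\opt$ is the number of vertices plus the size of a minimum cover, and Property~\ref{p:real} applies with $k=3$.
\end{proof}

\subsection{Linear $k$-Cut}

The \emph{flow-cut gap} is the supremum, over the instances with $k$ terminals, of the ratio between the minimum cut and the maximum total flow from the $s_i$ to the $s_j$ with $i>j$. By duality, this flow equals the minimum of $\sum c_{ab}z_{ab}$ over lengths $z\ge0$ such that $\mathrm{dist}_z(s_i,s_j)\ge1$ for all $i>j$.

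This minimum is the value of (LP). A solution of (LP) gives such lengths, by summing its constraints for $t=j$ along a path from $s_i$ to $s_j$. Conversely, given the lengths, put $F_v(t)=\min\big(1,\mathrm{dist}_z(\{s_{t+1},\dots,s_k\},v)\big)$ for $0<t<k$.

\begin{theorem}\label{th:cut}
Linear $k$-Cut has a polynomial time $O(\log\log k)$-approximation algorithm, and its flow-cut gap is $\Theta(\log\log k)$. Assuming the UGC, it is NP-hard to approximate within $c\log\log k$, for some $c>0$ and every sufficiently large fixed $k$.
\end{theorem}
\begin{proof}
The upper bounds are Property~\ref{p:round}. The hardness follows from Theorem~\ref{th:hard} and Property~\ref{p:red}.

For the lower bound on the gap, take the nodes of Section~\ref{sec:gap} and one terminal per label. Use arcs of infinite weight $(s_{r_v},v)$, $(v,s_{d_v})$, and $(u,v)$ for $u\preceq v$. For $a<2L$, add an arc of weight $m/(Lb^{3L})$ from $(\omega,a+1,m)$ to $(\omega,a,m)$.

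Let $F_v$ be the distribution function of $\mu_v$. We can then take $z=1/m$ on these last arcs, so (LP) has value at most $2(h+1)$. A labelling $f$ of finite cost is admissible and cuts $N_f(\omega,m)-1$ arcs on each line. By Lemma~\ref{l:gap}, it costs at least $h^2/16-2$. The ratio is $\Omega(h)=\Omega(\log\log k)$. Other values of $k$ are obtained by adding isolated terminals.
\end{proof}

\section{Conclusion}

When men leave and women arrive, the minimum number of divorces over $T$ stages can be approximated within $O(\log\log T)$, and under the UGC this order cannot be improved. We have not optimized the constants, and we do not know the best ratio for four stages. Our algorithm relies on Lemma~\ref{l:lattice}, which needs strict preferences and changes that all favour the same side. Markets with ties, or with arrivals on both sides, are natural next cases.

\begin{thebibliography}{99}\small
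\bibitem{BEY22} E.~Bampis, B.~Escoffier, P.~Youssef. Online 2-stage stable matching. arXiv:2207.02057, 2022. Extended abstract in AAMAS 2023.
\bibitem{BCKM20} K.~B\'erczi, K.~Chandrasekaran, T.~Kir\'aly, V.~Madan. A tight $\sqrt2$-approximation for linear 3-cut. \emph{Mathematical Programming}, 2020.
\bibitem{BHN22} N.~Boehmer, K.~Heeger, R.~Niedermeier. Theory of and experiments on minimally invasive stability preservation in changing two-sided matching markets. arXiv:2112.05777, 2021.
\bibitem{BCKLN20} R.~Bredereck, J.~Chen, D.~Knop, J.~Luo, R.~Niedermeier. Adapting stable matchings to evolving preferences. AAAI 2020.
\bibitem{CM17} C.~Chekuri, V.~Madan. Approximating multicut and the demand graph. SODA 2017.
\bibitem{DS05} I.~Dinur, S.~Safra. On the hardness of approximating minimum vertex cover. \emph{Annals of Mathematics} 162, 2005.
\bibitem{EVW13} A.~Ene, J.~Vondr\'ak, Y.~Wu. Local distribution and the symmetry gap: approximability of multiway partitioning problems. SODA 2013.
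\bibitem{EJTT14} R.~Erbacher, T.~Jaeger, N.~Talele, J.~Teutsch. Directed multicut with linearly ordered terminals. arXiv preprint, 2014.
\bibitem{FFH25} Y.~Faenza, A.~Foussoul, C.~He. Minimum cut representability of stable matching problems. arXiv:2504.04577, 2025.
\bibitem{FKLS20} I.~Feigenbaum, Y.~Kanoria, I.~Lo, J.~Sethuraman. Dynamic matching in school choice: efficient seat reassignment after late cancellations. \emph{Management Science} 66, 2020.
\bibitem{F98} E.~Friedgut. Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica} 18, 1998.
\bibitem{GLMV20} K.~Gajulapalli, J.~A.~Liu, T.~Mai, V.~V.~Vazirani. Stability-preserving, time-efficient mechanisms for school choice in two rounds. FSTTCS 2020.
\bibitem{GS62} D.~Gale, L.~S.~Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69, 1962.
\bibitem{GS85} D.~Gale, M.~Sotomayor. Some remarks on the stable matching problem. \emph{Discrete Applied Mathematics} 11, 1985.
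\bibitem{GVY96} N.~Garg, V.~V.~Vazirani, M.~Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. \emph{SIAM Journal on Computing} 25, 1996.
\bibitem{GTW14} A.~Gupta, K.~Talwar, U.~Wieder. Changing bases: multistage optimization for matroids and matchings. ICALP 2014.
\bibitem{IL86} R.~W.~Irving, P.~Leather. The complexity of counting stable marriages. \emph{SIAM Journal on Computing} 15, 1986.
\bibitem{ILG87} R.~W.~Irving, P.~Leather, D.~Gusfield. An efficient algorithm for the ``optimal'' stable marriage. \emph{Journal of the ACM} 34, 1987.
\bibitem{K02} S.~Khot. On the power of unique 2-prover 1-round games. STOC 2002.
\bibitem{KR08} S.~Khot, O.~Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. \emph{Journal of Computer and System Sciences} 74, 2008.
\bibitem{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
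\bibitem{R92} U.~G.~Rothblum. Characterization of stable matchings as extreme points of a polytope. \emph{Mathematical Programming} 54, 1992.
\end{thebibliography}

\end{document}
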